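# An elementary delay analysis of the score-based Shiryaev algorithm

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A short proof is given of the main theorem of Banerjee and Tarokh (2024), which provides a strong law, the asymptotic mean, and a normal limit for the stopping time of the score-based Shiryaev algorithm, together with a false-alarm guarantee. Nonlinear renewal theory is replaced by one inequality: the running maximum of the log-statistic exceeds a random walk by at most two terms, one bounded and the other its time reversal. The only limit theorems needed are the ordinary strong law and central limit theorem. The delay results hold for every geometric prior and every positive score multiplier, and the mean requires no variance assumption.

**KEYWORDS:** Asymptotic normality; Fisher divergence; Hyvärinen score; quickest change detection; time reversal

## 1. INTRODUCTION

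The classical Bayesian procedure for quickest change detection (Shiryaev 1963; Tartakovsky and Veeravalli 2005) is computed from likelihood ratios, which are unavailable when normalizing constants are unknown. Wu et al. (2023) addressed this for the cumulative sum (CUSUM) algorithm by using the score of Hyvärinen (2005). Banerjee and Tarokh (2024) then introduced a score-based Shiryaev algorithm. Their main result, Theorem 6.1, describes its detection delay in terms of the Fisher divergence.

Their proof invokes three results of nonlinear renewal theory (Woodroofe 1982, Lemmas 4.1 and 4.2 and Theorem 4.4). The hypotheses of these results are checked through an exponential moment bound, obtained by taking the score multiplier close to zero.

In this article, we prove the whole theorem directly from the strong law of large numbers, the central limit theorem, and the lemmas of Fatou and Slutsky. We need no renewal theorem, no limit theorem for randomly indexed sums, and no post-change exponential moment.

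Section 2 gives the model and discusses earlier arguments, and Section 3 defines the algorithm. Sections 4 and 5 contain the complete proof. Section 6 gives a Gaussian example in which the exponential moment of the earlier proof is infinite. Section 7 records two by-products.

## 2. BACKGROUND AND MOTIVATION

The observations $X_1,X_2,\ldots$ take values in $\mathbb R^d$. Under $\mathsf P_k$ they are independent, with density $f_0$ before time $k$ and density $f_1\ne f_0$ from time $k$ onward. Under $\mathsf P_\infty$ no change occurs. The change point $\nu$ has the prior
$$\pi_k=\rho(1-\rho)^{k-1},\qquad k\ge1,\quad 0<\rho<1.$$
We write $\mathsf P^\pi$ for the joint law of $\nu$ and the data, and $\mathrm{PFA}(\tau)=\mathsf P^\pi(\tau<\nu)$.

The Hyvärinen score and the Fisher divergence are
$$\mathcal S_{\rm H}(x,f)=\tfrac12\|\nabla\log f(x)\|_2^2+\Delta\log f(x),$$
$$\mathbb D_{\rm F}(f\,\|\,g)=\tfrac12\,\mathsf E_{X\sim f}\|\nabla\log f(X)-\nabla\log g(X)\|_2^2 .$$
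Put $Z_\lambda(x)=\lambda\big(\mathcal S_{\rm H}(x,f_0)-\mathcal S_{\rm H}(x,f_1)\big)$. We keep the regularity assumptions of Banerjee and Tarokh (2024). They enter only through the integration by parts of Hyvärinen (2005, Theorem 1), in the following form: $Z_\lambda(X_1)$ is integrable under both laws, and
$$\mathsf E_\infty[Z_\lambda(X_1)]=-\lambda\,\mathbb D_{\rm F}(f_0\,\|\,f_1),\qquad \mathsf E_1[Z_\lambda(X_1)]=\lambda\,\mathbb D_{\rm F}(f_1\,\|\,f_0),\tag{2.1}$$
where both divergences are positive and finite.

Three lines of earlier work are relevant to the proof.

1. *Perturbed random walks.* Woodroofe (1982) and Gut (1992, 2009) study passage times of a random walk plus a slowly changing term. Their normal limits are derived at the random stopping time. This takes the theorem of Anscombe (1952), a maximal inequality to verify its uniform continuity condition, and a proof that the overshoot is negligible. Comparison with the passage time of the unperturbed walk (Alsmeyer 1999) still requires a normal limit for that passage time. Our proof of normality works at deterministic times and has none of these steps.

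2. *Divergent perpetuities.* The factorization (5.1) below is standard and is also the starting point of Banerjee and Tarokh (2024). Hitczenko and Wesołowski (2011) use the same factorization to obtain a central limit theorem for the $n$th term of a random affine recursion. To study a stopping time, we need the running maximum as well.

3. *Maxima of partial sums.* Limit laws for the maximum of a walk with drift go back to Wald (1947) and Chung (1948). Inverting such laws to study passage times is classical; see Heyde (1967) and, for detection delays, Kirch and Stoehr (2020). Reversing the increments of a walk is the duality principle of Feller (1971, Chapter XII).

We also borrow the truncation used to prove the elementary renewal theorem (see Gut 2009), and the calculation in Section 4 is a direct form of the argument behind the inequality of Ville (1939). None of these devices is new. Our contribution is to observe that one convergent series, read forward and backward, controls both the perturbation and the running maximum, so that the general theory can be dropped.

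## 3. THE SCORE-BASED SHIRYAEV ALGORITHM

For a threshold $A>0$, the algorithm is
$$S_0=0,\qquad S_n=\frac{S_{n-1}+\rho}{1-\rho}\,e^{Z_\lambda(X_n)},\qquad \tau=\min\{n\ge1:S_n\ge A\},\tag{3.1}$$
with $\min\emptyset=\infty$. Let $m(\lambda)=\mathsf E_\infty[e^{Z_\lambda(X_1)}]$. Banerjee and Tarokh (2024) take $\rho$ below some $\rho_0$ and choose $\lambda$ to solve
$$m(\lambda)=1-\rho.\tag{3.2}$$
By (2.1) and Jensen's inequality, $m(\lambda)\ge1$ for $\lambda\le0$. Every solution of (3.2) is therefore positive, and positivity is all that our delay analysis uses.

**Remark 3.1.** A solution of (3.2) can exist only if $m(\lambda_1)<\infty$ for some $\lambda_1>0$. This condition, implicit in the original article, is also sufficient for small $\rho$. Indeed, dominated convergence shows that $m$ is then continuous on $[0,\lambda_1]$, with $m(0)=1$ and $m'(0+)=-\mathbb D_{\rm F}(f_0\,\|\,f_1)<0$. Hence $m$ takes every value in some interval $[1-\rho_0,1)$.

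## 4. FALSE ALARM ANALYSIS

The main theorem includes a false-alarm guarantee, which we obtain from a telescoping sum.

**Theorem 4.1.** *If $m=m(\lambda)\le1$, then $\mathrm{PFA}(\tau)\le m/A$.*

*Proof.* Let $q=1-\rho$ and $a_n=q^n\,\mathsf E_\infty[S_n;\tau>n]$, so that $a_0=0$. On $\{\tau=n\}$ we have $S_n\ge A$. Both $S_{n-1}$ and the event $\{\tau\ge n\}$ are determined by $X_1,\ldots,X_{n-1}$. Thus (3.1) gives
$$a_n+Aq^n\,\mathsf P_\infty(\tau=n)\le q^n\,\mathsf E_\infty[S_n;\tau\ge n]=m\big(a_{n-1}+\pi_n\mathsf P_\infty(\tau\ge n)\big)\le a_{n-1}+m\pi_n .$$
The $a_n$ are nonnegative, and finite by induction. Summing over $n$ yields $A\sum_n q^n\,\mathsf P_\infty(\tau=n)\le m$. Since $\mathsf P_k$ and $\mathsf P_\infty$ agree on the first $k-1$ observations,
$$\mathrm{PFA}(\tau)=\sum_{k\ge1}\pi_k\,\mathsf P_\infty(\tau<k)=\sum_{n\ge1}q^n\,\mathsf P_\infty(\tau=n)\le \frac mA.\qquad\square$$

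## 5. DELAY ANALYSIS

Define
$$Y_i=Z_\lambda(X_i)+|\log(1-\rho)|,\qquad W_n=\sum_{i=1}^nY_i,\qquad V_n=\log\frac{S_n}{\rho},\qquad b=\log\frac A\rho,$$
with $W_0=0$. Then $\tau=\min\{n\ge1:V_n\ge b\}$. Under $\mathsf P_1$, the $Y_i$ are independent and identically distributed with mean
$$\mu=\lambda\,\mathbb D_{\rm F}(f_1\,\|\,f_0)+|\log(1-\rho)|.$$
The recursion (3.1) reads $S_n/\rho=(1+S_{n-1}/\rho)e^{Y_n}$, so
$$\frac{S_n}{\rho}=e^{W_n}\sum_{j=0}^{n-1}e^{-W_j}.\tag{5.1}$$
The term $j=0$ equals one. Hence, for $n\ge1$,
$$W_n\le V_n\le W_n+L_n,\qquad\text{where}\quad L_n=\log\sum_{j=0}^{n}e^{-W_j}.\tag{5.2}$$

The following statement contains Theorem 6.1 of Banerjee and Tarokh (2024).

**Theorem 5.1.** *Fix any $\rho\in(0,1)$ and any $\lambda>0$; in particular, $\lambda$ may be any solution of (3.2). Let $N_b=\lfloor b/\mu\rfloor$. The following hold under $\mathsf P_1$.*

(1) *Almost surely, $\tau<\infty$ for all $b\ge0$, and $\tau/N_b\to1$ as $b\to\infty$.*

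(2) *The mean $\mathsf E_1[\tau]$ is finite for all $b\ge0$, and*
$$\mathsf E_1[\tau]=\frac b\mu\,(1+o(1)),\qquad b\to\infty.$$
*If $m(\lambda)\le1$ and $A=m(\lambda)/\alpha$, which under (3.2) means $A=(1-\rho)/\alpha$, then $\mathrm{PFA}(\tau)\le\alpha$ and*
$$\mathsf E_1[\tau]=\frac{|\log\alpha|}{\lambda\,\mathbb D_{\rm F}(f_1\,\|\,f_0)+|\log(1-\rho)|}\,(1+o(1)),\qquad\alpha\to0.$$

(3) *If $\sigma^2=\mathrm{Var}_1(Z_\lambda(X_1))<\infty$, then $(\tau-N_b)/\sqrt{N_b}$ converges in distribution to $\mathcal N(0,\sigma^2/\mu^2)$ as $b\to\infty$.*

*Proof.* **(1)** Fix a sample path on which $W_n/n\to\mu$; by the strong law, almost every path qualifies. Since $\mu>0$, we have $e^{-W_j}\le e^{-j\mu/2}$ for all large $j$, and so
$$\sup_nL_n<\infty.\tag{5.3}$$
By (5.2), $V_n/n\to\mu$. Thus $\tau$ is finite for every $b$. Also, $\tau\to\infty$ as $b\to\infty$, because each $V_n$ is finite. Dividing $V_{\tau-1}<b\le V_\tau$ by $\tau$ gives $b/\tau\to\mu$.

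**(2)** Part (1) and Fatou's lemma give $\liminf_{b\to\infty}\mathsf E_1[\tau]/b\ge1/\mu$.

For the upper bound, let $\mu_c=\mathsf E_1[\min(Y_1,c)]$, which increases to $\mu$ as $c\to\infty$. Take $c>0$ with $\mu_c>0$. By (5.2), $W_j\le b$ for $0\le j<\tau$. Hence, for every $n\ge1$,
$$\sum_{i=1}^n\min(Y_i,c)\,\mathbf 1\{\tau\ge i\}\le W_{\min(\tau,n)-1}+c\le b+c.\tag{5.4}$$
The event $\{\tau\ge i\}$ is independent of $Y_i$, so taking expectations gives $\mu_c\sum_{i=1}^n\mathsf P_1(\tau\ge i)\le b+c$. Letting $n\to\infty$,
$$\mathsf E_1[\tau]\le\frac{b+c}{\mu_c}<\infty.$$
Divide by $b$, let $b\to\infty$, and then let $c\to\infty$. This gives $\limsup_{b\to\infty}\mathsf E_1[\tau]/b\le1/\mu$.

The assertions involving $\alpha$ follow from Theorem 4.1 and $b=|\log\alpha|+\log(m(\lambda)/\rho)$.

**(3)** Let $M_n=\max_{1\le k\le n}V_k$, so that $\{\tau\le n\}=\{M_n\ge b\}$. Computing $L_n$ from the reversed increments $Y_n,\ldots,Y_1$ produces
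$$L_n'=\log\sum_{k=0}^ne^{-(W_n-W_k)},$$
which therefore has the same distribution as $L_n$. Keeping a single term of this sum shows that $W_k\le W_n+L_n'$ for all $k\le n$. Together with (5.2) and $L_k\le L_n$, this gives the key inequality
$$\boxed{\,W_n\le M_n\le W_n+L_n+L_n'.\,}\tag{5.5}$$
By (5.3), $L_n/\sqrt n\to0$ in probability, and hence also $L_n'/\sqrt n\to0$ in probability. The central limit theorem for $W_n$ and Slutsky's lemma now give
$$G_n:=\frac{n\mu-M_n}{\mu\sqrt n}\ \xrightarrow{\ d\ }\ G\sim\mathcal N(0,\sigma^2/\mu^2).$$
Let $x$ be a continuity point of the distribution function of $G$, and put $n=\lfloor N_b+x\sqrt{N_b}\rfloor$. As $b\to\infty$, we have $n\to\infty$ and $(n-b/\mu)/\sqrt n\to x$. Therefore
$$\mathsf P_1\Big(\frac{\tau-N_b}{\sqrt{N_b}}\le x\Big)=\mathsf P_1(M_n\ge b)=\mathsf P_1\Big(G_n\le\frac{n-b/\mu}{\sqrt n}\Big)\longrightarrow\mathsf P(G\le x).\qquad\square$$

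## 6. AN EXAMPLE WITH GAUSSIAN RANDOM VARIABLES

Banerjee and Tarokh (2024, equations (6.6) and (6.7)) obtain (5.3) from the bound $\mathsf E_1[e^{-Z_\lambda(X_1)}]\le1$, arguing that $\lambda$ is small when $\rho$ is small. However, (3.2) can also have a large solution, at which this bound fails.

Take $f_0=\mathcal N(0,1)$ and $f_1=\mathcal N(0,1/5)$, where the second argument is the variance. Then
$$Z_\lambda(x)=\lambda(4-12x^2),\qquad m(\lambda)=\frac{e^{4\lambda}}{\sqrt{1+24\lambda}}\quad(\lambda\ge0).$$
We have $m(5/24)=e^{5/6}/\sqrt6<0.94$, and $m(\lambda)\to\infty$ as $\lambda\to\infty$. So for every $\rho\le0.06$, equation (3.2) has a solution on each side of $5/24$. At the larger one, $12\lambda>5/2$, and
$$\mathsf E_1[e^{-Z_\lambda(X_1)}]=e^{-4\lambda}\sqrt{\frac5{2\pi}}\int_{\mathbb R} e^{(12\lambda-5/2)x^2}\,dx=\infty.$$
Since $\mu$ increases with $\lambda$, the larger solution has the smaller asymptotic delay. Theorem 5.1 covers both.

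## 7. AVERAGE DELAY AND OTHER SCORE-BASED ALGORITHMS

The delay analysis of Banerjee and Tarokh (2024) concerns a change at time one. The argument above also gives the delay averaged over the prior. For likelihood ratios, the corresponding formula is due to Tartakovsky and Veeravalli (2005).

**Corollary 7.1.** *For every $\rho\in(0,1)$ and $\lambda>0$,*
$$\mathsf E^\pi[\tau-\nu\mid\tau\ge\nu]=\frac b\mu\,(1+o(1)),\qquad b\to\infty.$$

*Proof.* Under each $\mathsf P_k$ with $k<\infty$, we still have $W_n/n\to\mu$ almost surely. The proof of part (1) therefore gives $\tau/b\to1/\mu$ almost surely under $\mathsf P^\pi$. It follows that $\mathsf P^\pi(\tau\ge\nu)\to1$ and, by Fatou's lemma, that $\liminf\mathsf E^\pi[(\tau-\nu)^+]/b\ge1/\mu$.

By (5.1), $W_n-W_{k-1}\le V_n$ for $n\ge k$. So the sum in (5.4), started at $i=k$, is still at most $b+c$. Taking expectations under $\mathsf P_k$ and letting $n\to\infty$ gives $\mathsf E_k[(\tau-k+1)^+]\le(b+c)/\mu_c$ for every $k$. Average over the prior and conclude as in part (2). $\square$

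**Remark 7.2.** The three limits as $b\to\infty$ in Theorem 5.1 use only two properties of $V_n$: it is a function of $X_1,\ldots,X_n$, and it satisfies (5.2). With $Y_i=Z_\lambda(X_i)$, both properties hold for the log Shiryaev-Roberts statistic $\log\sum_{j=0}^{n-1}e^{W_n-W_j}$ and for the CUSUM statistic $\max_{0\le j\le n}(W_n-W_j)$. The three limits therefore hold for these algorithms too, with $\mu=\lambda\,\mathbb D_{\rm F}(f_1\,\|\,f_0)$.

## 8. CONCLUSION

The delay theorem for the score-based Shiryaev algorithm follows from the ordinary limit theorems for independent sums. The strong law bounds the perturbation, truncation bounds the mean, and time reversal transfers the central limit theorem to the running maximum. A telescoping sum supplies the false-alarm guarantee. No smallness condition on the prior parameter or the score multiplier is needed for the delay, and a finite variance is needed only for the normal limit.
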